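# Stationary Markov connected component fields without quasilocality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Møller and Waagepetersen extended a Markov connected component field to the infinite lattice when the log weight of a component $K$ is a sum of clique terms plus a remainder tending to zero as $|K|\to\infty$. For translation invariant models on $\mathbf Z^d$ we show that the same specification has a stationary solution whenever the remainder, for large $K$, is bounded below and at most $o(|K|)$. Colours with superexponentially decaying weights may be added freely. The upper bound cannot be relaxed to $\delta|K|$ for any $\delta>0$. If the weights are also positive, the stationary solutions are exactly the solutions of a variational problem. For binary images with a background, the lower bound may be dropped if the specification is conditioned on there being at most one infinite black component. Finally, positive fields on finite lattices with at least three colours are characterized by a local Markov property which requires no background colour.

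*Key words:* Equilibrium states; Hammersley-Clifford theorem; Infinite lattice processes; Percolation; Quasilocality; Random cluster model.

*AMS Subject classification:* Primary 60G60. Secondary 60K35, 82B20.

## 1. Introduction

This paper concerns the extension of Markov connected component fields (MCCF's) to infinite lattices. An MCCF gives an image a probability proportional to a product of weights $\Psi_K$, one for each maximal connected region $K$ of constant colour. The models were introduced by Møller & Waagepetersen (1998), henceforth MW, whose preprint numbering we follow.

Write $\log\Psi_K$ as a sum over the cliques in $K$ plus a remainder $g(K)$. The existence theorem of MW, their Theorem 4, assumes that $g(K)\to0$ as $|K|\to\infty$, which makes the conditional probabilities quasilocal. They leave open whether other models can be extended, and mention their texture model (MW25) in particular. For translation invariant models on $\mathbf Z^d$ we replace their assumption by
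$$-\text{const}\le g(K)\le o(|K|)\qquad\text{for large }K,$$
with no regularity imposed on $g$. We also admit colours with weights such as $\exp(-|K|^2)$.

Earlier results beyond quasilocality mostly concern particular weights. The random cluster model, where the remainder is constant, is treated in Grimmett (1995) and Pfister & Vande Velde (1995), with external fields in Biskup, Borgs, Chayes & Kotecký (2000), and in the continuum in Dereudre & Houdebert (2015). Its variational principle is due to Seppäläinen (1998). Lammers & Tassy (2020) extend this approach to specifications with uniformly weak dependence on the boundary condition, and Dereudre (2021) studies percolation conditioned to be connected. These works use explicit bounds on the effect of a local change of the configuration. Under our assumptions, one pixel may change the weight of a large component by an arbitrarily large factor in either direction.

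We therefore follow Lanford & Ruelle (1969) and maximize entropy plus mean log weight. A maximizer cannot be improved by replacing one pattern by another at a low density of places. This idea is used for subshifts by Meyerovitch (2013), and in one-sided form by García-Ramos & Pavlov (2019) and Hedges (2024), for potentials which are zero or of summable variation. Our potential is only upper semicontinuous. The new point is that the replacements can be placed so that they never touch a large finite component, and so that the finite pieces cut from infinite components can be counted.

Section 2 fixes the setting, and Section 3 contains the existence results. Section 4 concerns finite lattices and a second question of MW, the characterization of MCCF's without a background colour. Section 5 lists what remains open. Counterexamples and the longer proofs are given in the appendices.

## 2. Definition of MCCF's on the infinite lattice

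This section introduces our conditions, the specification, and the variational problem used to solve it.

### 2.1 Notation and conditions

Let $I=\mathbf Z^d$, $d\ge1$, let $V$ be a finite set of at least two colours, and put $S=V^I$. The neighbour relation $\sim$ is symmetric, reflexive, translation invariant and of finite range, and it makes $I$ connected. Let $\mathcal C$ be the set of its cliques.

For $A\subseteq I$, let $\partial A$ be the set of pixels outside $A$ with a neighbour in $A$, and let $\bar A=A\cup\partial A$. We write $K\uparrow A$ if $K\cap A\ne\emptyset$. The *components* of $x_A$ are the maximal connected subsets of $A$ on which $x$ is constant. They form the set $\mathcal K(x_A)$, the colour of $K$ is $l(x_K)$, and $K_i(x)$ is the component of $x$ containing $i$. Finally, $B_n=[-n,n]^d\cap I$ and $\theta_ix=(x_{i+j})_{j\in I}$.

We are given translation invariant weights $\Psi_K(l)\ge0$ for finite connected $K$ and $l\in V$. Choose a nonempty set $V_\infty\subseteq V$ of colours which are allowed to form infinite components, and translation invariant numbers $\phi_C(l)>0$ for $C\in\mathcal C$, $l\in V_\infty$. The remaining colours, and their components, are called *confined*. For these we put $\phi_C(l)=1$. The *remainder* is
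$$g_l(K)=\log\Psi_K(l)-\sum_{C\in\mathcal C:\,C\subseteq K}\log\phi_C(l)\in[-\infty,\infty).$$
The index $l$ is omitted when $K$ is a component of a given image. Our conditions are
$$\limsup_{|K|\to\infty}\frac{g_l(K)}{|K|}\le0\quad(l\in V_\infty),\qquad \lim_{|K|\to\infty}\frac{g_l(K)}{|K|}=-\infty\quad(l\notin V_\infty),\tag{U}$$
$$\liminf_{|K|\to\infty}g_l(K)>-\infty\quad(l\in V_\infty).\tag{L}$$
In this setting the condition (MW15) says that $V_\infty=V$ and $g_l(K)\to0$.

### 2.2 Specifications

Let $R$ be the set of images in which all confined components are finite and all finite components have positive weight. For finite nonempty $\Lambda$ put
$$w_\Lambda(x)=\prod_{\substack{C\in\mathcal C:\ C\uparrow\Lambda,\\ x_C\text{ constant}}}\phi_C(l(x_C))\prod_{\substack{K\in\mathcal K(x):\ K\uparrow\bar\Lambda,\\ |K|<\infty}}e^{g(K)}.$$
If $x\in R$ and $y_{\Lambda^c}=x_{\Lambda^c}$, then $y\in R$ if and only if $w_\Lambda(y)>0$. For $x\in R$ we can therefore define
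$$p_\Lambda(y_\Lambda\mid x_{\Lambda^c})\propto w_\Lambda(y),\qquad y_{\Lambda^c}=x_{\Lambda^c}.\tag{1}$$
A random field *has specification* (1) if it lies in $R$ almost surely and (1) gives its conditional probabilities for every $\Lambda$.

Formula (1) is the specification (MW16). Indeed, substituting $\Psi_K=e^{g(K)}\prod\phi_C$ there gives $w_\Lambda$ times the clique factors inside those finite components of $x_{\Lambda^c}$ which meet $\partial\Lambda$, and these factors do not depend on $x_\Lambda$.

### 2.3 Equilibrium states

We share the log weight of each clique and component equally among its pixels, as is customary when clusters are counted. Put $e=e^\phi+r$, where
$$e^\phi(x)=\sum_{\substack{C\in\mathcal C:\ 0\in C,\\ x_C\text{ constant}}}\frac{\log\phi_C(x_0)}{|C|},\qquad
r(x)=\begin{cases}g(K_0(x))/|K_0(x)|&\text{if }K_0(x)\text{ is finite},\\ 0&\text{if it is infinite and }x_0\in V_\infty,\\ -\infty&\text{otherwise.}\end{cases}$$

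Let $H$ denote Shannon entropy. For a stationary field $X$ with law $\mu$, the limit $h(\mu)=\lim H(X_{B_n})/|B_n|$ exists, is upper semicontinuous in $\mu$, and equals the average of $h$ over the ergodic components of $\mu$ (Georgii, 1988, Chapter 15). An *equilibrium state* is a stationary law maximizing
$$F(\mu)=h(\mu)+\mu(e).$$

**Lemma 1** Under (U), $F$ attains a finite maximum $F^*$. If $\mu$ is an equilibrium state, then $e$ is $\mu$-integrable, $\mu(R)=1$, and almost all ergodic components of $\mu$ are equilibrium states.

*Proof:* The function $e^\phi$ is local. If $K_0(x)$ is finite, $r$ is constant near $x$. If it is infinite and $y\to x$, then $|K_0(y)|\to\infty$, and (U) gives $\limsup r(y)\le r(x)$. So $r$ is upper semicontinuous and bounded above, and $F$ is upper semicontinuous on the compact set of stationary laws. It is finite at a constant image with colour in $V_\infty$. The other claims follow from $\mu(e)>-\infty$, stationarity, and the averaging property of $h$. □

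## 3. Existence of stationary MCCF's

We now identify the conditional probabilities of the equilibrium states and apply the result to some models of MW. Lemmas 2 and 3 are proved in Appendix B, and Theorem 3 in Appendix C.

### 3.1 Results and discussion

Let $\mu_\Lambda(\cdot\mid x_{\Lambda^c})$ denote the conditional probabilities of a law $\mu$. Since $\mu(N)=\int\sum_y1_N(y)\mu_\Lambda(y_\Lambda\mid x_{\Lambda^c})\,\mu(dx)$, with the sum over all $y$ equal to $x$ outside $\Lambda$, we have the following fact.

(N) If $\mu(N)=0$, then for almost every $x$ and every $\Lambda$, no $y$ with $y_{\Lambda^c}=x_{\Lambda^c}$ and $\mu_\Lambda(y_\Lambda\mid x_{\Lambda^c})>0$ belongs to $N$.

An *arm* of $x$ at $\Lambda$ is an infinite component of $x_{\Lambda^c}$ which meets $\partial\Lambda$. If $y_{\Lambda^c}=x_{\Lambda^c}$, we say that the change $x\to y$ *separates* the colour $l$ if two arms of colour $l$ lie in one component of $x$ but in different components of $y$.

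**Lemma 2** Assume (U), and let $\mu$ be an equilibrium state. Let $V'\subseteq V_\infty$ and $0\le c<\infty$ satisfy $\liminf_{|K|\to\infty}g_l(K)\ge-c$ for all $l\in V'$. Then for almost every $x$,
$$\frac{\mu_\Lambda(y_\Lambda\mid x_{\Lambda^c})}{w_\Lambda(y)}\ \ge\ e^{-c|\partial\Lambda|}\,\frac{\mu_\Lambda(x_\Lambda\mid x_{\Lambda^c})}{w_\Lambda(x)}\ >\ 0\tag{2}$$
whenever $y\in R$, $y_{\Lambda^c}=x_{\Lambda^c}$, and $x\to y$ separates only colours in $V'$.

**Lemma 3** Assume (U), let $l\in V_\infty$, and assume (L) for the colours in $V_\infty\setminus\{l\}$. Under any equilibrium state there is almost surely at most one infinite component of colour $l$.

Our main result is the following.

**Theorem 1** Under (U) and (L) there exists a stationary ergodic random field with specification (1). More precisely, every equilibrium state has specification (1) and almost surely at most one infinite component of each colour.

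*Proof:* Let $\mu$ be an equilibrium state. By Lemma 3, almost every $x$ has at most one infinite component of each colour. Apply Lemma 2 with $V'=V_\infty$. For almost every $x$, each $y\in R$ with $y_{\Lambda^c}=x_{\Lambda^c}$ then has positive conditional probability. By (N), $y$ also has at most one infinite component of each colour, so neither $x\to y$ nor $y\to x$ separates any colour.

Now apply Lemma 2 with $V'=\emptyset$ and $c=0$. By (N) we may assume that neither $x$ nor $y$ lies in its exceptional null set. Hence (2) holds in both directions, and $\mu_\Lambda(y_\Lambda\mid x_{\Lambda^c})/w_\Lambda(y)$ is the same for all such $y\in R$. For $y\notin R$ both the probability and the weight vanish. This proves (1), and Lemma 1 provides an ergodic equilibrium state. □

One colour may be exempted from every lower bound, provided its infinite component is not allowed to split. A related constraint appears in Dereudre (2021).

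**Theorem 2** Assume (U), let $k\in V_\infty$, and suppose that $\liminf_{|K|\to\infty}g_l(K)\ge0$ for $l\in V_\infty\setminus\{k\}$. Let $R^k$ consist of the images in $R$ with at most one infinite component of colour $k$. Then every equilibrium state $\mu$ is concentrated on $R^k$, and almost surely
$$\mu_\Lambda(y_\Lambda\mid x_{\Lambda^c})\propto w_\Lambda(y)\,1(y\in R^k).\tag{3}$$

*Proof:* Lemma 3 gives $\mu(R^k)=1$. A change between two images in $R^k$ does not separate $k$. So Lemma 2, with $V'=V_\infty\setminus\{k\}$ and $c=0$, applies to $x\to y$ and, by (N), to $y\to x$. □

Theorem 2 applies to every translation invariant binary MCCF with $\Psi_K(0)=1$ and $\Psi_K(1)\le z^{|K|}$ for some $z>0$. Take $V_\infty=V$, $k=1$, $\phi_{\{i\}}(1)=z$, and all other $\phi_C(l)=1$.

The next result relates these fields to the finite models. Let
$$\pi_n(x)=Z_n^{-1}\prod_{K\in\mathcal K(x)}\Psi_K(l(x_K)),\qquad x\in V^{B_n},$$
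extend $x$ by a fixed colour outside $B_n$, and put $\mu_n=|B_n|^{-1}\sum_{i\in B_n}\pi_n\circ\theta_i^{-1}$.

**Theorem 3** Assume (U), and that $\Psi_K(l)>0$ for all $K$ and all $l\in V_\infty$.

(a) If $g_l(K)/|K|\to0$ for $l\in V_\infty$, as is the case under (L), then every weak limit point of $(\mu_n)$ is an equilibrium state.

(b) Under (L), a stationary law has specification (1) if and only if it is an equilibrium state.

The upper bound in Theorem 1 is sharp. For every $d\ge2$ and $\delta>0$, Example A1 gives a model with remainder $\delta|K|$ for which no field, stationary or not, has specification (1). Example A2 shows for $d=1$ that (L) cannot simply be deleted.

### 3.2 Examples

Let $d=2$ with the second order relation. MW show that the area $a$, the perimeter $u$ and the Euler-Poincaré characteristic $\chi$ are linear combinations of clique counts, so they can be absorbed in $\phi$.

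**Example 1** The texture model (MW25) has $\Psi_K(0)=1$ and
$$\log\Psi_K(1)=\alpha a(K)+\beta u(K)+\epsilon(\chi(K)-1)+\varphi+\gamma a(K)^2.$$
If $\gamma<0$, let black be confined. If $\gamma=0$, take $V_\infty=V$, so that the remainder is constant. In both cases Theorems 1 and 3 apply for all values of the other parameters.

If $\gamma>0$, the finite models degenerate. An image with at most $(1-\delta)|B_n|$ black pixels has $\sum a(K)^2\le(1-\delta)^2|B_n|^2$, while the other factors and the number of images are $\exp O(|B_n|)$. Hence $\mu_n$ converges to the all-black image. □

**Example 2** MW discuss the shape potential $\gamma u(K)/\sqrt{a(K)}$. Here $g=-\gamma u/\sqrt a$ and $|g(K)|\le4|\gamma||K|^{1/2}$. For $\gamma\le0$, Theorems 1 and 3 apply with any number of colours. For $\gamma>0$ and binary images with a background, Theorems 2 and 3(a) show that every limit point of $(\mu_n)$ satisfies (3). □

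## 4. Local Markov property and comparison with Markov random fields

In this section $I$ is any finite set with a symmetric and reflexive relation $\sim$, and an MCCF is a density $p(x)\propto\prod_{K\in\mathcal K(x)}\Psi_K(l(x_K))$.

Theorem 1 of MW describes the positive MCCF's which are Markov random fields (MRF's) for the same relation. Their Theorem 3, based on Baddeley, Van Lieshout & Møller (1996), characterizes hereditary MCCF's with a background colour by a local property, and they leave the case without a background open. With three or more colours, both matters can be treated together.

**Theorem 4** Let $|V|\ge3$, let $p>0$, and let $\approx$ be a second symmetric and reflexive relation on $I$. The following are equivalent.

(a) $p$ is an MCCF for $\sim$ and an MRF for $\approx$.

(b) $p$ is an MRF for $\approx$, and there are positive functions $\lambda_i$ with $p(x_i\mid x_{-i})\propto\lambda_i(x_i,K_i(x))$, the constant depending only on $i$ and $x_{-i}$.

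(c) $p(x)\propto\prod_{K\in\mathcal K(x)}\prod_{C\subseteq K}\psi_C(l(x_K))$ for some $\psi>0$, where $C$ runs through the $\sim$-connected $\approx$-cliques.

*Remarks:* When $\approx$ equals $\sim$ we recover Theorem 1 of MW for $|V|\ge3$. When $\approx$ relates all pairs, the MRF condition is void, and (b) characterizes the positive MCCF's. That characterization is false for two colours (Example A3).

*Proof:* Clearly (c) implies (a). If (a) holds, then (b) holds with $\lambda_i(l,K)=\Psi_K(l)/\prod_{K'}\Psi_{K'}(l)$, where $K'$ runs through the maximal connected subsets of $K\setminus\{i\}$.

Assume (b), and put $f=\log p$ and $J_{C,l}(x)=\prod_{j\in C}1(x_j=l)$. Möbius inversion over the connected sets containing $i$ gives, for each $i$,
$$f(x)=\sum_{C\ni i,\ C\text{ connected}}\ \sum_l c^i_{C,l}J_{C,l}(x)+f^i(x_{-i}).\tag{4}$$
Let $f=\sum_{A\subseteq I}f_A$ be the analysis of variance decomposition. Thus $f_A$ depends only on $x_A$ and sums to zero over each $x_j$, $j\in A$. By the Hammersley-Clifford theorem, $f_A=0$ unless $A$ is empty or a $\approx$-clique.

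Put $q=|V|$. The $A$-term of $J_{C,l}$ vanishes unless $A\subseteq C$, and its $C$-term is $v_{C,l}=\prod_{j\in C}(1(x_j=l)-1/q)$. For $|C|\ge2$ the $q$ functions $v_{C,l}$ are linearly independent. Indeed, their normalized Gram matrix has off-diagonal entries $(-1/(q-1))^{|C|}$, so it is strictly diagonally dominant when $q\ge3$.

Let $A$ have the largest cardinality among the sets with $f_A\ne0$. Suppose $|A|\ge2$, and pick $i\in A$. By (4) there is a maximal $C\supseteq A$ for which some $c^i_{C,l}\ne0$. Then $f_C=\sum_lc^i_{C,l}v_{C,l}\ne0$, so $C=A$. Thus $A$ is a connected $\approx$-clique.

Subtracting $\sum_lc^i_{A,l}J_{A,l}$ from $f$ removes $f_A$, alters otherwise only terms indexed by proper subsets of $A$, and preserves the form (4) at every pixel. After finitely many such steps only terms with $|A|\le1$ remain. These are combinations of the $J_{\{i\},l}$, and (c) follows. □

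## 5. Final remarks

Theorem 4 of MW also covers models without translation invariance. Our method needs stationarity and does not improve that part of their result. Nor have we found the weakest lower bound in Theorem 1, as there is a gap between (L) and the logarithmic remainder in Example A2. Uniqueness of the stationary field is not addressed. When it holds in the setting of Theorem 3(b), the whole sequence $(\mu_n)$ converges to that field.

## Appendix A: Examples A1–A3

In Examples A1 and A2, $\sim$ is the first order relation, $V=V_\infty=\{0,1\}$, $\Psi_K(0)=1$, and all $\phi_C(l)$ except $\phi_{\{i\}}(1)$ equal one.

**Example A1** *A remainder $\delta|K|$ for which no field exists.* Let $d\ge2$, and let $p_c\in(0,1)$ be the critical probability of site percolation. Given $\delta>0$, choose $\zeta$ and $z=\zeta e^\delta$ with $\zeta/(1+\zeta)<p_c<z/(1+z)$. Put $\Psi_K(1)=z^{|K|}$ and $\phi_{\{i\}}(1)=\zeta$, and suppose $X$ has specification (1).

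Fix $\Lambda$ and $x_{\Lambda^c}$. Let $O$ be the union of the finite black components of $x_{\Lambda^c}$ meeting $\partial\Lambda$, and let $U(y)$ be the union of the infinite black components of $y$. For a possible value $U$, the event $U(y)=U$ fixes the colours in $\Lambda\cap\bar U$ and leaves the others free. Its total weight is therefore
$$\zeta^{|U\cap\Lambda|}(1+z)^{|\Lambda\setminus\bar U|}e^{\delta|O\setminus U|}.$$
Under the law $Q$ which colours $\Lambda$ independently with odds $\zeta$, the weight is $\zeta^{|U\cap\Lambda|}(1+\zeta)^{|\Lambda\setminus\bar U|}$. The ratio of these weights is a decreasing function of $y$.

Under a product measure an increasing and a decreasing function have nonpositive covariance (Harris, 1960). Hence $P(i\in U\mid x_{\Lambda^c})\le Q(i\in U)$. Since $Q$ is subcritical, this tends to zero uniformly in $x$ as $\Lambda$ increases to $I$.

So $X$ has no infinite black component. But then (1) makes the pixels independent with odds $z$, which is supercritical. This is a contradiction. □

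**Example A2** *A logarithmic remainder for which no stationary field exists.* This is a droplet model of the kind studied by Fisher (1967). Let $d=1$, $\Psi_K(1)=3^{|K|}|K|^{-2}$ and $\phi_{\{i\}}(1)=3$, so that (U) holds. Suppose $X$ is stationary with specification (1).

Put $f(1)=1/3$ and $f(k)=(k-1)^{-2}/3$ for $k\ge2$. Then $\vartheta=\sum_kf(k)<1$. Given $X_0=X_n=0$, a colouring with distances $k_1,\dots,k_j$ between successive white pixels in $[0,n]$ has probability proportional to $\prod f(k_m)$. The conditional probability that $j\ge\delta n$ is thus at most $\vartheta^{\delta n}/((1-\vartheta)f(n))$, which is summable in $n$ for each $\delta>0$.

By the ergodic theorem, white pixels have positive limiting frequency almost surely on $\{X_0=0\}$. The Borel-Cantelli lemma therefore forces $P(X_0=0)=0$. This is impossible, since all the probabilities (1) are positive. □

**Example A3** *A binary field with the local property in Theorem 4(b) which is not an MCCF.* Let $1\sim2\sim\dots\sim6\sim1$, $V=\{0,1\}$ and $p(x)\propto\exp(x_1x_3x_5)$. Write $\bar x=1-x$. The log odds at pixel 1 are
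$$x_3x_5=x_2x_3x_5x_6+\bar x_2x_3x_5\bar x_6+s+s',$$
where
$$s=x_2x_3x_4x_5\bar x_6+x_2x_3\bar x_4\bar x_6-x_2x_3\bar x_4\bar x_5\bar x_6,$$
and $s'$ is obtained from $s$ by interchanging $2$ with $6$ and $3$ with $5$. Each product is determined either by the component pixel 1 would have if black, or by the one it would have if white. So the local property holds at pixel 1. It holds by symmetry at pixels 3 and 5, and trivially at the others.

In an image $(a,\bar a,b,\bar b,c,\bar c)$, each component lies in one of $\{2,3\}$, $\{4,5\}$, $\{6,1\}$. On these images the log density of a positive MCCF is a sum of functions of two of the variables $a,b,c$. The function $abc$ is not such a sum. □

## Appendix B: Proofs of Lemma 2 and Lemma 3

**Proof of Lemma 2:** It suffices to prove (2) with $c$ replaced by $c+1/m$ for every $m$. We may therefore assume that $g_l(K)\ge-c$ whenever $l\in V'$ and $|K|\ge m_0$.

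Fix $\Lambda$ and distinct $\sigma,\tau\in V^\Lambda$, and let $Tx$ be $x$ with $x_\Lambda$ replaced by $\tau$. Let $A$ be the set of $x\in R$ such that $x_\Lambda=\sigma$, $Tx\in R$, and $x\to Tx$ separates only colours in $V'$. On $A$ put $\Delta(x)=\log(w_\Lambda(Tx)/w_\Lambda(x))$.

*Step 1: Localization.* Let $D(x)$ be the union of $\Lambda$ and the finite components of $x_{\Lambda^c}$ which meet $\partial\Lambda$. Let $A_n$ consist of those $x\in A$ for which $\overline{D(x)}\subseteq B_n$ and any two pixels of $\partial\Lambda$ in the same arm are joined by a path in that arm within $B_n$. These sets increase to $A$. For $x\in A_n$ and $z\in\{x,Tx\}$ we have:

(i) The components of $z$ which meet $\bar\Lambda$ cover exactly $D(x)$ and the arms. The finite ones lie in $D(x)$.

(ii) Two pixels of $\bar\Lambda$ in the same component of $z$ are joined by a path in that component within $B_n$.

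Claim (i) is immediate. For (ii), note that a path of constant colour can enter or leave an arm only by a step between $\Lambda$ and $\partial\Lambda$. Each stretch in an arm can therefore be replaced by one within $B_n$.

Take $n$ so large that $\bar\Lambda\subseteq B=B_n$ and every path from $\partial\Lambda$ visits at least $m_0$ distinct pixels before it leaves $B$. Fix $\xi\in V^B$ such that $A^*=A_n\cap\{x_B=\xi\}$ has measure $a>0$. Put $\eta=T\xi$ and $b=\mu(x_B=\eta)$.

On $A^*$, the set $D\setminus\Lambda$ consists of those components of $\xi_{B\setminus\Lambda}$ which meet $\partial\Lambda$ and have their closure in $B$. Thus $D$ and, by (i), $\Delta$ are constant on $A^*$. We shall prove that
$$b\ge a\exp(\Delta-c|\partial\Lambda|).\tag{B1}$$

*Step 2: The perturbed field.* Let $X$ have law $\mu$. The boxes $t+B$, $t\in L=(2n+1)\mathbf Z^d$, tile $I$. Given $X$, mark each $t\in L$ with $\theta_tX\in A^*$ independently with probability $\epsilon$, and let $M_t$ be the indicator of a mark. Obtain $Y$ by replacing $\sigma$ by $\tau$ on $t+\Lambda$ for all marked $t$. For a marked $t$, let $X^t$ be the result of the replacement at $t$ alone, so that $Y=X^t$ on $t+B$.

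A set which meets no marked $t+\bar\Lambda$ is a component of $X$ if and only if it is a component of $Y$. For marked $t$, the finite components of $X$ and of $X^t$ which meet $t+\bar\Lambda$ have their closures in $t+B$, by (i). In particular those of $X^t$ are components of $Y$.

Let $K$ be any other component of $Y$, and let $l$ be its colour. Then $K$ contains a pixel $i\in t+\bar\Lambda$, with $t$ marked, for which $K_i(X^t)$ is infinite. By (ii), $K$ contains a pixel $j\in t+\partial\Lambda$ of an arm of $X$ at $t+\Lambda$. Hence $l\in V_\infty$. Following the arm until it leaves $t+B$ shows that $|K|\ge m_0$.

We claim that $K$ is infinite if $l\notin V'$. Take an infinite self-avoiding path from $j$ in $K_j(X)$. It starts outside all the sets $s+D$ with $s$ marked, and outside these sets $Y=X$. Each maximal stretch of the path within some $s+D$ is finite. The pixels just before and after it lie in $s+B$. By (i) they belong to arms at $s+\Lambda$, and hence to $s+\partial\Lambda$. As $l$ is not separated, they lie in one component of $X^s$, and by (ii) they are joined in $Y$. So all of the infinitely many pixels of the path outside the sets $s+D$ belong to $K$. This proves the claim.

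Call the finite components of this last kind *fragments*. Every fragment has its colour in $V'$, satisfies $g(K)\ge-c$, and meets a marked $t+\partial\Lambda$. Also, $Y$ has no infinite confined component.

*Step 3: The change in $\mu(e)$.* A clique on which $X$ and $Y$ differ lies in a single box $t+B$. Infinite components contribute zero to $r$. Step 2 therefore gives
$$\sum_{i\in B}\big(e(\theta_iY)-e(\theta_iX)\big)\ge M_0\Delta-c\sum_{K\text{ fragment}}\frac{|K\cap B|}{|K|}.$$
Read the ratios below as zero for infinite components. By invariance under $L$, the mean of the last sum is at most
$$\sum_{j\in\partial\Lambda}\sum_{t\in L}E\left[M_t\frac{|K_{t+j}(Y)\cap B|}{|K_{t+j}(Y)|}\right]
=\sum_{j\in\partial\Lambda}E\left[M_0\sum_{t\in L}\frac{|K_j(Y)\cap(B-t)|}{|K_j(Y)|}\right]\le\epsilon a|\partial\Lambda|.$$
Let $\mu'$ be the average of the laws of $\theta_iY$, $i\in B$. It is stationary, and
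$$|B|\big(\mu'(e)-\mu(e)\big)\ge\epsilon a(\Delta-c|\partial\Lambda|).\tag{B2}$$

*Step 4: The change in entropy.* Put $H_2(u)=-u\log u-(1-u)\log(1-u)$. Let $W=\bigcup_{t\in J}(t+B)$, $J\subset L$, be a cube centred at the origin. The pairs $(X_W,M_J)$ and $(Y_W,M_J)$ determine each other, and $H(M_J\mid X)=|J|aH_2(\epsilon)$. Hence
$$H(X_W)+|J|aH_2(\epsilon)\le H(Y_W,M_J)\le H(Y_W)+|J|H(M_0\mid Y_B).$$
A mark at $0$ has probability $\epsilon a$ and implies $Y_B=\eta$, an event of probability $b+\epsilon a$. This determines $H(M_0\mid Y_B)$. By concavity of entropy, $h(\mu')\ge\limsup H(Y_W)/|W|$. Therefore
$$|B|\big(h(\mu')-h(\mu)\big)\ge aH_2(\epsilon)-(b+\epsilon a)H_2\Big(\frac{\epsilon a}{b+\epsilon a}\Big).\tag{B3}$$

Since $H_2(u)=u\log(1/u)+u+O(u^2)$, the right side of (B3) divided by $\epsilon a$ tends to $\log(a/b)$ as $\epsilon\to0$, the limit being $+\infty$ if $b=0$. Adding (B2) and (B3) and using $F(\mu')\le F(\mu)$ gives (B1).

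*Step 5: Conclusion.* Let $G$ be an event depending on finitely many pixels outside $\Lambda$. Sum (B1) over the patterns $\xi$ in $G$ and let $n\to\infty$. This gives
$$\mu(G\cap\{x_\Lambda=\tau\})\ge e^{-c|\partial\Lambda|}\int_{G\cap A}e^{\Delta}\,d\mu.$$
By the monotone class theorem the inequality holds for all events $G$ determined by $x_{\Lambda^c}$. Taking densities with respect to the law of $x_{\Lambda^c}$ yields the first inequality in (2) almost everywhere on $A$. There are countably many choices of $(\Lambda,\sigma,\tau)$, and $\mu_\Lambda(x_\Lambda\mid x_{\Lambda^c})>0$ almost surely. □

**Proof of Lemma 3:** Call a finite connected set $D$ *branching* for $x$ if it has colour $l$ throughout and $x$ has at least three arms of colour $l$ at $D$. We first recall the argument of Burton & Keane (1989), which shows that a stationary field almost surely has no branching set.

Fix $D$ and a family of disjoint translates of $D$ with closures in $B_n$, their number being of order $|B_n|$. Choose spanning trees of the $l$-coloured components of $x_{\bar B_n}$ whose restrictions to the branching translates are connected. Keep only the tree paths between pixels of $\partial B_n$. The resulting forest has at most $|\partial B_n|$ leaves, and hence at most $|\partial B_n|$ vertices of degree three or more.

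Three arms at a branching translate lead to three pixels of $\partial B_n$, and the tree path between any two of these passes through the translate. Since the translate is a subtree, it contains the common vertex of the three paths, which has degree at least three. So at most $|\partial B_n|=o(|B_n|)$ translates are branching. By stationarity, $D$ is branching with probability zero.

Now let $\mu$ be an equilibrium state, which by Lemma 1 we may take to be ergodic. The number $N$ of infinite components of colour $l$ is then almost surely constant. Suppose $N\ge2$.

For $x\in R$, choose a finite connected set $Q$ meeting $\min(N,3)$ of these components. Each of them contains an arm at $Q$. Let $D$ be the union of $Q$ and the finite components of $x_{Q^c}$ meeting $\partial Q$, and obtain $y$ by giving $D$ the colour $l$. Then $D$ is connected and lies in an infinite component of $y$. Every other component of $y$ is a component of $x$ or an arm of $x$ at $Q$, so $y\in R$.

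The change does not separate $l$. By Lemma 2 with $V'=V_\infty\setminus\{l\}$ and by (N), for almost every $x$ the image $y$ avoids any prescribed null set. But if $N=2$, then $y$ has exactly one infinite component of colour $l$, and if $N\ge3$, then $D$ is branching for $y$. Both events are null, so we have a contradiction. □

## Appendix C: Proof of Theorem 3

Write $B=B_n$ and let $n\to\infty$. We use the elementary inequality
$$\log\sum_yw(y)\ge H(Y)+E\log w(Y)\tag{C1}$$
for a random element $Y$ of a finite set. Equality holds when the law of $Y$ is proportional to $w$. Both in $\log w_B(x)$ and in $\log(Z_n\pi_n(x_B))$, the clique terms add up to $\sum_{i\in B}e^\phi(\theta_ix)+O(n^{d-1})$, uniformly in $x$. We also need the local functions
$$r_m(x)=\max\big(-m,\ \sup\{r(y):y_{B_m}=x_{B_m}\}\big),$$
which decrease to $r$ by upper semicontinuity.

Call a random set $G$, depending on $n$, *thin* if $E|G\cap B|=o(|B|)$. If $G$ is thin, so is $\bar G$. So is the union of those finite components of a stationary field which meet $G$. Indeed, the components of size at most $m$ cover at most $m(|G\cap B|+|\partial B|)$ pixels of $B$, and the larger ones cover on average at most $|B|P(m<|K_0|<\infty)$.

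*A construction.* Let $X'$ have an equilibrium law $\nu$, and fix $l_0\in V_\infty$. Given a thin set $G\supseteq B^c$, let $G'$ be the union of $\bar G$ and the confined components of $X'$ which meet $\bar G$. Put $G''=\overline{G'}$. These sets are thin. Let $Y=l_0$ on $G'\setminus G$ and $Y=X'$ outside $G'$. The colours on $G$ are chosen below.

Call a component of $Y$ *inherited* if it avoids $G'$ and is a component of $X'$. A component of $Y$ which is not inherited meets $G''$. If it is also confined, it lies in $G$. This is because $\partial G$ has colour $l_0$, and every confined component of $X'$ either lies in $G'$ or is inherited.

The finite components of $X'$ which are not inherited meet $G''$, so their union is thin. Since $r$ is bounded above,
$$E\Big[\sum_{i\in B}e^\phi(\theta_iY)+\sum_{K\text{ inherited}}g(K)\Big]\ge|B|\nu(e)-o(|B|).\tag{C2}$$
Fano's inequality at each pixel, together with concavity of $H_2$, gives
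$$H(X'_B\mid Y_B)=o(|B|).\tag{C3}$$

*Part (a).* Take $G=B^c$ and $Y=l_0$ on $G$. The components of $Y_B$ which are not inherited have colours in $V_\infty$, and there are at most $|G''\cap B|$ of them. For each $\delta>0$ there is a finite $c_\delta\ge0$ with $g_l(K)\ge-\delta|K|-c_\delta$ for all $K$ and all $l\in V_\infty$. Hence these components contribute at least $-\delta|B|-o(|B|)$ in mean. By (C1)–(C3),
$$\liminf|B|^{-1}\log Z_n\ge F^*.$$

Let $\mu$ be a limit point of $(\mu_n)$. It is stationary. Fix $m$, and apply subadditivity of entropy to each of the $|B_m|$ shifted lattice tilings by copies of $B_m$. Averaging and using concavity gives
$$H(\pi_n)\le|B|\,H(\mu_n|_{B_m})/|B_m|+O(n^{d-1}).$$
If $K$ is a component of $x_B$, $i\in K$ and $i+B_m\subseteq B$, then $g(K)/|K|\le r_m(\theta_ix)$, because $x_B$ extends to an image in which $K$ is a component. The equality case of (C1) now gives, along the subsequence,
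$$F^*\le H(\mu|_{B_m})/|B_m|+\mu(e^\phi+r_m).$$
Letting $m\to\infty$ shows that $F(\mu)\ge F^*$.

*Part (b).* One direction is Theorem 1. Conversely, let $X$ be stationary with law $\mu$ and specification (1), and take $X'$ independent of $X$. Let $O$ be the union of the finite components of $X$ which meet $\partial B$. Let $G$ be the union of $B^c$, $\bar O$, and the confined components of $X$ which meet $\bar O$. Then $G$ is thin, and it contains every confined component of $X$ that it meets. Put $Y=X$ on $G$.

Call a finite component of $X$ meeting $\bar B$ *retained* if it lies in $O$, or if it is confined and lies in $G$. Retained components are components of $Y$, so their remainders cancel in $w_B(Y)/w_B(X)$.

The other finite components of $X$ meeting $\bar B$ lie in $B$. Their remainders add up to the sum of $r(\theta_iX)$ over the pixels of $B$ outside the retained components. The mean of this sum is at most $|B|\mu(r_m)+o(|B|)$.

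A finite component of $Y$ which meets $\bar B$ and is neither retained nor inherited has its colour in $V_\infty$ and meets $G''\cap\bar B$. By (L) and positivity its remainder is bounded below by a constant. Such components therefore contribute at least $-o(|B|)$ in mean. With (C2) we obtain
$$E\log\frac{w_B(Y)}{w_B(X)}\ge|B|\big(\nu(e)-\mu(e^\phi+r_m)\big)-o(|B|).$$

Apply (C1) conditionally on $X$ to $-\log p_B(X_B\mid X_{B^c})=\log\sum_y\big(w_B(y)/w_B(X)\big)$, and take means. This gives
$$H(X_B)\ge H(X_B\mid X_{B^c})\ge H(Y_B\mid X)+E\log\frac{w_B(Y)}{w_B(X)}.$$
By independence and (C3), $H(Y_B\mid X)\ge H(X'_B)-o(|B|)$. Divide by $|B|$, and let first $n$ and then $m$ tend to infinity. We obtain $F(\mu)\ge F(\nu)=F^*$. □

## References

Baddeley, A. J.; Van Lieshout, M. N. M. & Møller, J. (1996). "Markov properties of cluster processes". *Adv. Appl. Prob.*, 28:346–355.

Biskup, M.; Borgs, C.; Chayes, J. T. & Kotecký, R. (2000). "Gibbs states of graphical representations of the Potts model with external fields". *J. Math. Phys.*, 41:1170–1210.

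Burton, R. M. & Keane, M. (1989). "Density and uniqueness in percolation". *Commun. Math. Phys.*, 121:501–505.

Dereudre, D. (2021). "Fully-connected bond percolation on $\mathbf Z^d$". arXiv:2102.06446.

Dereudre, D. & Houdebert, P. (2015). "Infinite volume continuum random cluster model". arXiv:1507.02891.

Fisher, M. E. (1967). "The theory of condensation and the critical point". *Physics*, 3:255–283.

García-Ramos, F. & Pavlov, R. (2019). "Extender sets and measures of maximal entropy for subshifts". *J. London Math. Soc.*, 100:1013–1033.

Georgii, H.-O. (1988). *Gibbs Measures and Phase Transitions*. Walter de Gruyter, Berlin.

Grimmett, G. (1995). "The stochastic random-cluster process and the uniqueness of random-cluster measures". *Ann. Probab.*, 23:1461–1510.

Harris, T. E. (1960). "A lower bound for the critical probability in a certain percolation process". *Proc. Cambridge Philos. Soc.*, 56:13–20.

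Hedges, C. E. (2024). "Bounds for equilibrium states on amenable group subshifts". arXiv:2401.13878.

Lammers, P. & Tassy, M. (2020). "Variational principle for weakly dependent random fields". *J. Stat. Phys.*, 179:846–870.

Lanford, O. E. & Ruelle, D. (1969). "Observables at infinity and states with short range correlations in statistical mechanics". *Commun. Math. Phys.*, 13:194–215.

Meyerovitch, T. (2013). "Gibbs and equilibrium measures for some families of subshifts". *Ergodic Theory Dynam. Systems*, 33:934–953.

Møller, J. & Waagepetersen, R. P. (1998). "Markov connected component fields". *Adv. Appl. Prob.*, 30:1–35.

Pfister, C.-E. & Vande Velde, K. (1995). "Almost sure quasilocality in the random cluster model". *J. Stat. Phys.*, 79:765–774.

Seppäläinen, T. (1998). "Entropy for translation-invariant random-cluster measures". *Ann. Probab.*, 26:1139–1178.
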